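# Longer Streams, Larger Coresets: Matrix Approximation of an Unbounded Stream Takes k² Rows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every matrix has a weighted subset of $O(k/\varepsilon^2)$ rows (a *coreset*) that approximates its sum of squared distances to every $k$-subspace. We ask how many rows a deterministic algorithm must retain in order to maintain such a subset over an unbounded stream, and find that the answer is quadratic in $k$. We prove that $\Omega(k^2/\varepsilon^2)$ rows are necessary, even with unlimited time and working memory, and for every power $z\ge1$ of the distances. For $z=2$ we give a deterministic algorithm that retains $O(k^2\log(2k)/\varepsilon^2)$ rows, regardless of the length of the stream, its dimension and its condition number.

For spectral approximation in $\mathbb R^d$ we prove that retaining $m$ rows forces distortion $\Omega(d^2/m)$. Hence the $\binom{d+1}2$ rows of Carathéodory's theorem, which give no error at all, are asymptotically optimal for every constant distortion. In particular, linear-size spectral sparsifiers cannot be maintained deterministically by adding, reweighting and discarding rows.

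## 1. INTRODUCTION

In text mining, vision and network analysis, the rows of a matrix arrive one at a time and there is no last row. One would like to keep a small summary from which a low rank approximation can be computed at any moment, possibly under constraints such as non-negativity. A summary that consists of input rows is especially useful, since it inherits their sparsity and their meaning.

Liberty [15] gave a deterministic summary whose number of rows does not grow with the stream. Its rows are dense linear combinations of the input, and he left open whether input rows can be used instead; see [11]. Feldman and Tassa [10] addressed this question by sampling, for constrained problems and general powers of the distances. However, their construction is randomized, and in a stream of $n$ rows its size grows with $\log n$.

In this paper we determine, up to a factor of $\log k$, the size of a deterministic streaming coreset that is independent of both $n$ and the dimension $d$.

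### 1.1 Problem Statement

**Cost.** Let $A$ have rows $a_1,\dots,a_n\in\mathbb R^d$, which we write as column vectors. For a subspace $S$ and $z\ge1$, let $\mathrm{cost}_z(A,S)=\sum_i\mathrm{dist}(a_i,S)^z$. We omit $z$ when $z=2$, and let $\mathrm{opt}(A)$ be the minimum of $\mathrm{cost}(A,S)$ over $k$-subspaces, where $k<d$.

**Coreset.** A set $C$ of scaled rows of $A$ is a *$(k,z,\varepsilon)$-coreset* if every $k$-subspace $S$ satisfies
$$|\mathrm{cost}_z(C,S)-\mathrm{cost}_z(A,S)|\le\varepsilon\,\mathrm{cost}_z(A,S).$$
Such a set serves every constraint on $S$ at once. We say that $C$ has *distortion* $\rho$ if $\|Ax\|_z^z\le\|Cx\|_z^z\le\rho\|Ax\|_z^z$ for all $x$. Up to scaling, this is the case $k=d-1$ with an arbitrary approximation factor.

**Streaming coreset.** An *$m$-row algorithm* is a deterministic algorithm that retains at most $m$ input rows after processing each arrival. It may change their non-negative weights freely, but a discarded row never returns to the coreset. Its time and its additional working memory are unrestricted. For example, it may know $A^TA$ exactly. We thus count rows, not bits. Merge-and-reduce and repeated sparsification both obey this rule.

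### 1.2 Related Work

**Coresets.** Off-line, $O(d/\varepsilon^2)$ rows give distortion $1+\varepsilon$ for $z=2$ [2], and $O(k/\varepsilon^2)$ rows give a $(k,2,\varepsilon)$-coreset [6]. Both constructions are deterministic. For $1\le z<2$ the size is also nearly linear in $k$ [16, 19].

**Randomized streaming.** If the stream is independent of the algorithm's coins, the off-line sizes for $z=2$ can be matched up to a factor of $\log d$ or $\log k$ [5, 7, 13]. Recent work removes the streaming overhead for clustering and subspace embeddings [8, 18].

**Deterministic streaming.** Merge-and-reduce multiplies the off-line size by $O(\log^3n)$; see [12]. Online coresets pay logarithms of $n$ and of a condition number [4]. Carathéodory's theorem avoids these factors but needs about $d^2/2$ rows; see [17]. Ghashami and Phillips [11] showed that a direct adaptation of Liberty's algorithm to input rows fails. We know of no earlier lower bound that separates the streaming size of these coresets from their off-line size, and of no deterministic streaming bound that depends only on $k$ and $\varepsilon$.

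**Techniques.** Our adversary fixes its query digit by digit, as in the attack of Ben-Eliezer and Yogev on sampling [3]. It proceeds recursively over the stream, as in the quantile lower bound of Cormode and Veselý [9]. Our algorithm uses ridge leverage scores [7], and reweighting steps inside a subspace as in algorithmic discrepancy [1, 14].

### 1.3 Our results

**Carathéodory's bound is optimal.** For every fixed $z\ge1$, constant distortion requires $\Omega(d^2)$ rows. For $z=2$ the distortion is $\Omega(d^2/m)$ (Theorem 3.1). The latter bound persists if we only ask that the optimal hyperplanes of the coreset be good for the input (Corollary 3.2). Already on inputs of bit length $\mathrm{poly}(d)$, constant distortion requires $\Omega(d\log d)$ rows.

**A lower bound for low rank approximation.** For $k\ge2$, $z\ge1$ and $\varepsilon\le1/32$, maintaining a $(k,z,\varepsilon)$-coreset requires $\Omega(k^2/\varepsilon^2)$ rows (Theorem 3.3).

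**Coresets for unbounded streams.** A $(k,2,\varepsilon)$-coreset can be maintained deterministically with $O(k^2\log(2k)/\varepsilon^2)$ rows (Theorem 4.5).

The lower bounds also apply to randomized algorithms when the stream may depend on which rows are retained. The quadratic bounds use very long streams with very large entries. By the upper bounds in Section 1.2, both features are unavoidable for $z=2$.

### 1.4 Overview and organization

Section 2 presents two elementary tools and the ideas behind the proofs. Section 3 proves the lower bounds, and Section 4 gives the construction. We conclude in Section 5.

## 2. STREAMING CORESETS

### 2.1 Exact coresets

The following form of Carathéodory's theorem is well known.

LEMMA 2.1. *If the rows span a space of dimension $j$, then $C^TC=A^TA$ can be maintained with $\binom{j+1}2$ rows.*

**Proof.** If more rows are retained, with weights $w_i>0$, there is a dependency $\sum_i\delta_ia_ia_i^T=0$. Scale it so that $|\delta_i|\le w_i$ for all $i$ and $\delta_i=-w_i$ for some $i$, and add it to the weights. □

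### 2.2 Registers

DEFINITION 2.2 (REGISTERS). *Consider an orthogonal sum $\mathbb R^T\oplus W$, where $f_1,\dots,f_T$ is the standard basis of $\mathbb R^T$, and let $N\ge2$. Register $j$ holds a vector $g_j$, initially $Nf_j$.* Closing *it with value $c\in W$ replaces $g_j$ by $N(g_j-c)$.*

LEMMA 2.3. *Suppose that register $j$ is closed finitely many times, with values $c_{j,1},c_{j,2},\dots$, and let $g_{j,s}$ be its content just before the $s$th closing. There is a linear map $\Theta$ onto $W$ that is the identity on $W$, such that:*

*(i) $\Theta f_j=\sum_sN^{-s}c_{j,s}$ and $\Theta g_{j,s}=c_{j,s}+\sum_{s'>s}N^{s-s'}c_{j,s'}$.*

*(ii) $\dim\ker\Theta=T$, and for every vector $a$ and subspace $Z\subseteq W$,*
$$\mathrm{dist}(\Theta a,Z)/\|\Theta\|\le\mathrm{dist}(a,\ker\Theta+Z)\le\mathrm{dist}(\Theta a,Z).$$

**Proof.** Define $\Theta$ by the first formula in (i). The second follows by induction on $s$. In (ii), the right inequality holds since $a-\Theta a\in\ker\Theta$. The left one holds since $\Theta(a-x-y)=\Theta a-y$ for $x\in\ker\Theta$ and $y\in Z$. □

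### 2.3 Novel approach: longer streams, larger coresets

By Lemma 2.3, an adversary may add a register to a batch of rows, watch which of them survive, and only then decide which vector the register stood for. The register can then be reused. With $T$ registers this can be done at all $T$ levels of a tree over the stream.

At each level we push the surviving rows slightly away from the other rows. For a row that survives to the end, the pushes add up to $T$. For a typical row we make them behave as orthogonal noise, with total squared norm $O(m)$. The survivors therefore misrepresent the stream unless $m=\Omega(T^2)$.

The construction shows that the adversary cannot do much better. A row can be reweighted safely while its leverage is small, and the damage occurs when the leverage later drops. We bound the total damage to each row by $O(k\log k)$, using $O(k)$ nested time intervals.

## 3. LOWER BOUNDS

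### 3.1 Hyperplanes

THEOREM 3.1. *Let $z\ge1$, $1\le T\le d/3$ and $m\ge d$. For every $m$-row algorithm there is a stream of at most $d2^T$ rows in $\mathbb R^d$, with integer entries of $O(2^T\log 2T)$ bits, such that every weighting of the rows retained at the end has distortion*
$$\rho\ge\Big(\frac{dT}{800m}\Big)^{z/2}\ \text{ if }z\le2,\qquad\rho\ge4^{2-z}\,\frac{dT}{800m}\ \text{ if }z\ge2.$$

The claims of Section 1.3 follow by taking $T=\lfloor d/3\rfloor$ and $T=\lceil\log_2d\rceil$.

**Proof.** *The stream.* Form $J=\lfloor d/(3T)\rfloor\ge d/(6T)$ disjoint groups of $3T$ coordinates. Each group has basis vectors $x_1,\dots,x_T$, a space $W$ with basis $y_1,\dots,y_T$, and $T$ registers with $N=T^2+1$.

We visit the leaves $\omega\in\{0,1\}^T$ of a binary tree from left to right. At each leaf we present one row for every group and every *color* $i\in\{1,\dots,T\}$. We describe a single group.

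Write $\omega\in v$ if $\omega$ lies under the node $v$. Let $v0,v1$ be the children of $v$, and let $|v|$ be its depth. An internal node $v$ uses register $|v|+1$, whose content during the visit to $v$ is denoted by $g_v$. After the last row under $v$ is processed, we close this register with the value $c_v\in\{0,1\}^T\subset W$ given by
$$c_v(i)=1\iff\text{some row of color $i$ from under $v0$ is still retained.}$$
Define $s_v=0$ for leaves and $s_v=(c_v+s_{v1})/2$ for internal nodes. Let $L_\omega$ be the number of zeros in $\omega$, and put
$$h_\omega=\sum_{v:\,\omega\in v0}c_v,\qquad b_\omega=\sum_{v:\,\omega\in v1}s_{v0},\qquad Y_\omega=h_\omega-b_\omega.$$
The vector $b_\omega$ depends only on subtrees that are finished before $\omega$. We may therefore present the row
$$a_{\omega,i}=L_\omega x_i+\sum_{v:\,\omega\in v0}g_v-\sum_{j\ne i}b_\omega(j)\,y_j.\tag{1}$$
Presenting every row multiplied by $2^T$ gives integer entries of the stated length and does not affect the argument.

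*Choosing a group.* Let $\sigma=\sum_v2^{-|v|}\|c_v\|^2$, summed over the internal nodes. Fix a leaf $\omega$. Each pair $(v,i)$ with $\omega\in v1$ and $c_v(i)=1$ has a witness row under $v0$ that is retained throughout the visit to $\omega$. Distinct pairs, and distinct groups, have distinct witnesses. Averaging over $\omega$ shows that the sum of $\sigma/2$ over the groups is at most $m$. We fix a group with $\sigma\le2m/J$.

*The noise is small.* We claim that for a uniformly random leaf,
$$\mathbb E\|Y_\omega\|^2\le7.5\,\sigma.\tag{2}$$
Restrict the sums that define $Y_\omega$ to the subtree of $v$. By induction, the restricted vector has mean $c_v+s_{v0}$ under $v0$ and mean $s_{v1}-s_{v0}$ under $v1$, and hence mean $s_v$ under $v$. The law of total variance and Cauchy–Schwarz give
$$\mathbb E\|Y_\omega\|^2=\|s_{\rm root}\|^2+\frac14\sum_v2^{-|v|}\|c_v+2s_{v0}-s_{v1}\|^2\le\frac32\sigma+3\sum_v2^{-|v|}\|s_v\|^2.$$
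Now $s_v(i)=\sum_{j\ge0}2^{-j-1}c_{v1^j}(i)$, which is at most $2^{-j}$ for the first $j$ with $c_{v1^j}(i)=1$. Thus $\|s_v\|^2\le\sum_j4^{-j}\|c_{v1^j}\|^2$. It follows that $\sum_v2^{-|v|}\|s_v\|^2\le\sigma\sum_j2^j4^{-j}\le2\sigma$, which proves (2).

*The queries.* Let $Ua$ be the $x$-part of $a$ in our group. Let $Va$ be the image under $\Theta$ of its remaining coordinates in this group. Both maps vanish on the rows of other groups.

We have $Ua_{\omega,i}=L_\omega x_i$. By Lemma 2.3, $Va_{\omega,i}$ has entry $h_\omega(i)$ at $i$ and entry $Y_\omega(j)$ at each $j\ne i$, plus an error in $[0,1/T]^T$. If $a_{\omega,i}$ is retained at the end, then $h_\omega(i)=L_\omega$. Hence
$$(Va_{\omega,i})(i)\ge L_\omega\qquad\text{for every retained row }a_{\omega,i}.\tag{3}$$
On the other hand, $h_\omega(i)\le T$ gives $\mathbb E_{\omega,i}\,h_\omega(i)^2\le\mathbb E\|h_\omega\|_1=\sigma/2$. Together with (2), and since $m/J\ge3$,
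$$\mathbb E_{\omega,i}\|Va_{\omega,i}\|^2\le16\sigma+2\le33m/J\le200\,mT/d.\tag{4}$$

Let $p=\max\{2,z\}$. The function $\|\cdot\|_p^z$ is a non-negative mixture of functions $|\langle\cdot,x\rangle|^z$: use the coordinate vectors if $z\ge2$, and a Gaussian vector otherwise. So distortion $\rho$ and (3) imply
$$\sum_{a\in A}\|Ua\|_p^z\le\sum_{a\in C}\|Ua\|_p^z\le\sum_{a\in C}\|Va\|_p^z\le\rho\sum_{a\in A}\|Va\|_p^z.$$
Over the rows of our group, $\|Ua\|_p^z$ has mean $\mathbb E L_\omega^z\ge(T/2)^z$. If $z\le2$, then $\|Va\|_p^z$ has mean at most $(200mT/d)^{z/2}$, by (4) and Jensen's inequality. If $z\ge2$, its mean is at most $(2T)^{z-2}\cdot200mT/d$, since $\|Va\|_\infty\le2T$. The theorem follows. □

In [10] the coreset is used only for computing an approximately optimal subspace. Asking for less in this way does not help.

COROLLARY 3.2. *Let $z=2$ and $m\ge d\ge3$. For every $m$-row algorithm there is a stream $A$ such that every weighting $C$ of the retained rows has an optimal hyperplane $S$ with $\mathrm{cost}(A,S)\ge\Omega(d^2/m)\cdot\mathrm{opt}(A)$.*

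**Proof.** Run the adversary above with $T=\lfloor d/3\rfloor$, replacing $L_\omega x_i$ in (1) by $L_\omega x_i/4$. Let $i$ be the color that minimizes $\sum_a(Va)(i)^2$. Let $u=x_i$, and let $v$ be the unit vector in the direction of $V^Ty_i$. Then $u\perp v$, and $1\le\|V^Ty_i\|^2\le2$ by Lemma 2.3(i).

By (4), $\xi:=\|Av\|^2/\|Au\|^2=O(m/d^2)$. We may assume that $\xi\le1/100$, since otherwise there is nothing to prove. By (3), every retained row with $\langle a,u\rangle\ne0$ has $\langle a,v\rangle\ge2\sqrt2\,\langle a,u\rangle>0$.

Append to the stream an orthonormal basis of $\{u,v\}^\perp$, scaled by a large number $R$. Let the unit vector $x$ minimize $\|Cx\|$. If $\|Ax\|\ge\|Au\|/10$, we are done, as $\mathrm{opt}(A)\le\xi\|Au\|^2$.

Otherwise $x=\alpha u+\beta v+O(1/R)$, where $|\alpha|\le1/4$ and $|\beta|\ge0.9$ for large $R$. Then $|\langle a,x\rangle|\ge|\langle a,u\rangle|$ for every retained row. So $u^\perp$ is also optimal for $C$, and it is the required hyperplane. □

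### 3.2 Subspaces in high dimension

THEOREM 3.3. *Let $k\ge2$, $z\ge1$, $0<\varepsilon\le1/32$ and $1\le m<(k-1)^2/(64\varepsilon)^2$. For sufficiently large $d$, no $m$-row algorithm maintains a $(k,z,\varepsilon)$-coreset of every stream in $\mathbb R^d$.*

**Proof.** Put $T=k-1$, $\kappa=4m/T$ and $\beta=2\sqrt m$. Below, $o(1)$ refers to letting the three parameters $b,h,N$ grow.

*The stream.* Take a tree of depth $T$ and even degree $b$, and present one row per leaf, from left to right. A leaf under $v$ is *early* for $v$ if it lies under one of the first $b/2$ children of $v$, and *late* otherwise.

The space $W$ has an orthonormal basis that consists of $e_0$, $e_*$, a vector $e_\omega$ for each leaf, and a vector $o_v$ for each internal node. Registers are assigned to nodes and closed as before. The row of $\omega$ is
$$a_\omega=he_0+\beta e_\omega+\sum_{v:\,\omega\text{ early}}g_v+\sum_{v:\,\omega\text{ late}}\sqrt{\kappa+2\beta}\;o_v.$$
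Let $I_v$ be the set of early leaves of $v$ whose rows are still retained when $v$ is closed. Call $v$ *light* if $|I_v|\le\kappa$, and *heavy* otherwise. The closing value is
$$c_v=\sum_{\omega\in I_v}e_\omega+\sqrt{\kappa-|I_v|}\;o_v\ \text{ if $v$ is light},\qquad c_v=\sqrt{\kappa+2\beta}\;o_v\ \text{ if $v$ is heavy}.$$
Let $p_\omega$ be $a_\omega-he_0$ with each $g_v$ replaced by $c_v$. By Lemma 2.3, $\Theta a_\omega=he_0+p_\omega+o(1)$ and $\|\Theta\|=1+o(1)$. Moreover, $\beta\le\|p_\omega\|\le\beta+T\sqrt{\kappa+2\beta}$.

*Retained rows are long.* Let $R^2=\beta^2+T(\kappa+2\beta)=8m+4T\sqrt m$. All summands of $p_\omega$ have non-negative entries. Suppose that $a_\omega$ is retained at the end. Then each light $v$ for which $\omega$ is early has $\|c_v\|^2+2\langle c_v,\beta e_\omega\rangle=\kappa+2\beta$. Each other ancestor contributes a summand of squared norm $\kappa+2\beta$. Therefore
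$$\|p_\omega\|\ge R\qquad\text{for every retained row.}\tag{5}$$

*Typical rows are shorter.* Call $\omega$ *typical* if, for every light ancestor $v$, the child of $v$ that contains $\omega$ contains no leaf of $I_v$. At most a fraction $T\kappa/b=o(1)$ of the leaves is not typical. For a typical leaf the summands of $p_\omega$ are orthogonal, so
$$\|p_\omega\|^2=R^2-2\beta n_\omega,$$
where $n_\omega$ counts the light nodes for which $\omega$ is early.

A leaf is late for at most $m/\kappa=T/4$ heavy nodes, because their sets $I_v$ are disjoint and are all retained when that leaf is visited. Each node has equally many early and late leaves. Hence $\mathbb E\,n_\omega\ge T/2-T/4=T/4$.

Our assumptions on $m$ and $\varepsilon$ give
$$\delta:=\frac{2\beta\cdot T/4}{R^2}=\frac T{8\sqrt m+4T}>4\varepsilon.$$
Since $x^{z/2}\le(1+x)/2$ on $[0,1]$, we obtain
$$\mathbb E\|p_\omega\|^z\le(1-\delta/2+o(1))R^z.\tag{6}$$

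*The queries.* Let $n=b^T$, and suppose that weights $w_\omega$ on the retained rows give a coreset. By Lemma 2.3(ii), every row is at distance $(1+o(1))h$ from the $k$-subspace $\ker\Theta+\mathrm{Sp}(e_*)$. Hence $\sum w_\omega\ge(1-\varepsilon-o(1))n$.

The distance from $a_\omega$ to the $k$-subspace $\ker\Theta+\mathrm{Sp}(e_0)$ is $(1+o(1))\|p_\omega\|$. So (5) and (6) give
$$1-\varepsilon\le(1+\varepsilon)(1-2\varepsilon)+o(1),$$
which is false for large parameters. □

## 4. CORESET CONSTRUCTION

From now on $z=2$. We first assume that a scale $\lambda>0$ with $\mathrm{opt}(A)\le k\lambda$ is given, and remove this assumption in Section 4.3. Put
$$r=12k,\qquad\Gamma=60\,r\ln r.$$

### 4.1 Epochs and shares

The algorithm will generate matrices $0=B_0\preceq B_1\preceq\cdots$. Let
$$G_t=B_t+\lambda I,\qquad\mu_t=\mathrm{tr}(B_tG_t^{-1}),\qquad q_t(a)=a^TG_t^{-1}a,$$
and for a subspace $H$ let $q_t^H(a)=\min_{h\in H}q_t(a-h)$. Both forms are non-increasing in $t$, and
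$$\mu_{t'}-\mu_t=\lambda\,\mathrm{tr}(G_t^{-1}-G_{t'}^{-1}).\tag{7}$$
In this subsection we assume that $\mu_t\le6k$ at all times considered. Let $\Pi_t$ project onto the eigenvectors of $B_t$ with eigenvalue above $\lambda$. Its rank is at most $2\mu_t\le r$.

DEFINITION 4.1 (EPOCHS). *An* epoch *is a time interval together with a subspace $H$.*

- *A* root *epoch that starts at time $s$ has $H=\ker\Pi_s$. It expires at the first $t$ with $\mu_t\ge\mu_s+1/4$, and the next root starts then. The first root starts at time $0$.*
- *An epoch with $H=\mathbb R^d$ is a* leaf. *Any other epoch is divided into consecutive* rounds.
- *A round that starts at time $s$ fixes a $q_s^H$-orthonormal basis $e_1,e_2,\dots$ of $\mathbb R^d/H$. While some $e_j$ has $q_t^H(e_j)>1/(4r)$, the first such $e_j$ defines a* child *epoch with subspace $H+\mathrm{Sp}(e_j)$. The child expires when $q_t^H(e_j)\le1/(4r)$. When no such $e_j$ remains, the round ends and the next one starts.*
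- *When an epoch expires, so do its descendants.*

The current epochs form a chain of at most $r+1$ epochs, from a root to a leaf. There are at most $2r+1$ roots in total. A round has at most $r$ children. A completed round divides the whole form $q^H$ by at least $4$, since its trace in the chosen basis ends at $1/4$ or less.

DEFINITION 4.2 (SHARES). *Let the row $a\ne0$ arrive at time $s$. Its* home *at time $t\ge s$ is the deepest current epoch that was also current at time $s$, or the current root if there is none. Suppose that it entered this home at time $t_0$, and that $\alpha$ rounds of the home ended during $(t_0,t]$. Its* leverage, floor *and* share *are*
$$\ell(t)=q_t(a),\qquad\varphi(t)=2^{-\alpha}\ell(t_0)/r^2,\qquad p(t)=\max\{\ell(t),\varphi(t)\},$$
*except that $\varphi(t)=0$ if the home is a leaf. Its* loss *is*
$$\gamma(t)=\sum_{s\le t'<t}\frac{\ell(t')-\ell(t'+1)}{p(t')}.$$

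LEMMA 4.3. *(i) The share $p(t)$ is non-increasing.*

*(ii) $\gamma(t)\le\Gamma-1$.*

*(iii) Let the rows carry weights $w_i\ge0$ with $\sum_iw_i\ell_i\le8k$ at all times. Suppose that each change of weights preserves $\sum w_i\varphi_i$ over the rows of each home. Then $\sum_iw_ip_i\le24k$ at all times.*

**Proof of (i).** Both $\ell$ and $\varphi$ are non-increasing while the home is fixed. On entering a home, $p=\ell$. □

**Proof of (ii).** A *stay* is a maximal interval $[t_0,t_1]$ with a fixed home. Every home of the row, and every ancestor of such a home, was current at its arrival or is a later root. There are at most $3r+1$ such epochs, and hence at most $3r+1$ stays.

Fix a stay with subspace $H$, and let
$$\Lambda=\log_2\frac{\det(q_{t_0}|_H)}{\det(q_{t_1}|_H)}.$$
The term of $\gamma$ at $t_1$ is at most $1$. Call $t\in[t_0,t_1)$ *outer* if $q_t^H(a)\ge\ell(t)/100$, and *inner* otherwise.

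*Outer times.* There are none in a leaf. Elsewhere, at least $\alpha-1$ full rounds lie in $[t_0,t]$, so
$$\ell(t)\le100\,q^H_t(a)\le400\cdot4^{-\alpha}\ell(t_0).$$
Hence $p(t)\ge g(\ell(t))$ for the increasing function $g(x)=\max\{x,\sqrt{x\,\ell(t_0)}/(20r^2)\}$. The outer terms therefore sum to at most
$$\int_0^{\ell(t_0)}\frac{dx}{g(x)}=2+2\ln(20r^2).$$

*Inner times.* Let $t$ be inner, and let $t'\le t_1$ be the first later time with $\ell(t')\le\ell(t)/4$. The terms in $[t,t')$ sum to at most $4$. If there is no such $t'$, the same holds for $[t,t_1)$.

Let $h$ be the $q_t$-orthogonal projection of $a$ on $H$. Then $q_t(h)>0.99\,\ell(t)$. By the triangle inequality, $q_{t'}(h)\le(\frac12+\frac1{10})^2\ell(t)$. So $\det(q|_H)$ at least halves between $t$ and $t'$. Covering the inner times greedily by such intervals bounds their terms by $4(\Lambda+1)$.

*Summing over the stays.* Let $H_0\subset\dots\subset H_j=H$ be the subspaces from the root to the home, where $H_l=H_{l-1}+\mathrm{Sp}(e_l)$. In a fixed basis of $H_0$ followed by $e_1,\dots,e_j$,
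$$\det(q|_H)=\det(q|_{H_0})\prod_{l=1}^jq^{H_{l-1}}(e_l).$$
Every factor is non-increasing. The $l$th factor of the product stays in $(1/(4r),1]$ while its epoch is current.

The root factor drops by a factor of at most $2$ while the root is current. Indeed, $\lambda G^{-1}\succeq I/2$ on $H_0$ when the root starts, and by (7) it then loses trace less than $1/4$.

The stays are disjoint, so their values $\Lambda$ sum to at most $(3r+1)\log_2(4r)$. Altogether, since $r\ge12$,
$$\gamma\le(3r+1)\big(7+2\ln(20r^2)+4\log_2(4r)\big)\le\Gamma-1.\qquad\square$$

**Proof of (iii).** Consider $\sum w_i\varphi_i$ over one non-leaf home. It is halved at the end of each round. It increases only when rows move in, which happens when a child expires or when the epoch starts as a root. Each such event adds at most $8k/r^2$, and there are at most $r$ of them between halvings. So the sum never exceeds $16k/r$. There are at most $r$ non-leaf homes, and $p_i\le\ell_i+\varphi_i$. □

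### 4.2 A fixed scale

Let $0<\eta\le1/10$, $K=32\Gamma/\eta^2$ and $m=\lceil48kK\rceil+5r^2$.

The algorithm stores $d\times d$ matrices $B,F^0,F^1$, initially zero. The matrix $F^0$ records the error of the coreset, and $F^1$ serves to control $B$. The coreset consists of the rows $\sqrt{w_i}\,a_i$ with $w_i>0$. To *advance time* means to update the epochs and the quantities of Definition 4.2 for the new $B$.

---
**Algorithm 1** INSERT$(a_i)$

1. Set $w_i:=1$ and $B:=B+a_ia_i^T$, and advance time. (Zero rows are ignored.)
2. If more than $m$ weights are positive, call DELETE.

---
**Algorithm 2** DELETE

1. Choose a set $\mathcal I$ of $5r^2$ retained rows with $Kw_ip_i\le1/2$.
2. For $i\in\mathcal I$ set $\nu_i^0:=1$ and $\nu_i^1:=1-(\gamma_i+2Kw_i\ell_i)/\Gamma$. For $j=0,1$ set $\Delta_i^j:=\frac12\nu_i^j(I+\Pi)a_ia_i^T(I-\Pi)$.
3. Find $\delta\in\mathbb R^{\mathcal I}\setminus\{0\}$ such that, for $j=0,1$ and $\Delta^j:=\sum_i\delta_i\Delta_i^j$:
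   - (a) $\sum_i\delta_i\nu_i^j\,\Pi a_ia_i^T\Pi=0$;
   - (b) $\mathrm{tr}(G^{-1}\Delta^j)=\mathrm{tr}((F^j)^TG^{-1}\Delta^j)=0$;
   - (c) $\sum\delta_i\varphi_i=0$ over the rows of each home;
   - (d) $\|G^{-1/2}\Delta^j\|_F^2\le4\sum_i\delta_i^2\|G^{-1/2}\Delta_i^j\|_F^2$.
4. Scale $\delta$ so that $|\delta_i|\le w_i$ for all $i$ and $\delta_i=-w_i$ for some $i$.
5. Set $w:=w+\delta$, and $F^j:=F^j+\Delta^j$ for $j=0,1$.
6. Add $D:=\frac K\Gamma\sum_i\delta_i^2\ell_i\,a_ia_i^T$ to $B$, and advance time.

---

LEMMA 4.4. *As long as the rows $A$ seen so far satisfy $\mathrm{opt}(A)\le k\lambda$, the algorithm is well defined, it retains at most $m$ rows, and every $k$-subspace $S$ satisfies*
$$|\mathrm{cost}(C,S)-\mathrm{cost}(A,S)|\le25\eta\sqrt{k\lambda\,(\mathrm{cost}(A,S)+k\lambda)}.$$

**Proof.** Let $M=A^TA$, $E^j=F^j+(F^j)^T$, and
$$\Phi^j=\frac1\eta\|G^{-1/2}F^j\|_F^2+2\lambda\,|\mathrm{tr}(G^{-1}F^j)|.$$
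By (a), each deletion adds $\sum_i\delta_i\nu_i^ja_ia_i^T$ to $E^j$. In particular, $E^0=C^TC-M$. We prove by induction on time that
$$\Phi^j\le2\eta\lambda\mu,\tag{8}$$
$$M\preceq B\preceq2M+E^1,\tag{9}$$
$$\mu\le6k\quad\text{and}\quad\sum_iw_i\ell_i\le8k.\tag{10}$$
Suppose that these hold up to the current time, so that Lemma 4.3 applies up to this time.

*A deletion is possible.* By Lemma 4.3(iii), fewer than $48kK$ rows have $Kw_ip_i>1/2$. So $\mathcal I$ exists.

Conditions (a)–(c) are at most $r(r+1)+4+(r+1)\le2r^2$ homogeneous linear equations. For (d), fix $j$ and normalize the non-zero matrices $G^{-1/2}\Delta_i^j$. Their Gram matrix has trace at most $|\mathcal I|$, so at most $|\mathcal I|/4$ of its eigenvalues exceed $4$. Condition (d) holds if the vector $(\delta_i\|G^{-1/2}\Delta_i^j\|_F)_i$ is orthogonal to the corresponding eigenvectors.

In total there are at most $4.5r^2<|\mathcal I|$ equations, so $\delta$ exists. Step 4 ensures that a row is removed.

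*Proof of (8).* Suppose that $G$ grows to $G'$ while $F=F^j$ is fixed, and let $X=G^{-1}-G'^{-1}\succeq0$. The first term of $\Phi^j$ drops by $\mathrm{tr}(F^TXF)/\eta$. The second grows by at most
$$2\lambda|\mathrm{tr}(XF)|\le\mathrm{tr}(F^TXF)/\eta+\eta\lambda^2\,\mathrm{tr}X.$$
By (7), $\Phi^j$ grows by at most $\eta\lambda(\mu'-\mu)$. This handles insertions and Step 6.

It remains to handle Step 5. By (b), it increases $\Phi^j$ by exactly $\|G^{-1/2}\Delta^j\|_F^2/\eta$. Lemma 4.3(ii) gives $\nu_i^j\in[0,1]$, and $\Pi$ commutes with $G$. So (d) yields
$$\|G^{-1/2}\Delta^j\|_F^2\le4\sum_i\delta_i^2\ell_i\|(I-\Pi)a_i\|^2=\frac{\eta^2}8\,\mathrm{tr}((I-\Pi)D).$$
Since $|\delta_i|\ell_i\le1/(2K)$, we have $\mathrm{tr}(G^{-1}D)\le5r^2/(4K\Gamma)\le1$. Hence $D\preceq G$, and
$$G^{-1}-(G+D)^{-1}\succeq\tfrac12G^{-1}DG^{-1}.$$
Also $\lambda^2G^{-2}\succeq\frac14(I-\Pi)$. So Step 6 gives $\lambda(\mu'-\mu)\ge\frac18\mathrm{tr}((I-\Pi)D)$. Thus Step 5 also increases $\Phi^j$ by at most $\eta\lambda(\mu'-\mu)$, and (8) is preserved.

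*Proof of (9).* The left inequality is clear. For the right one it suffices to show that each row satisfies
$$\frac K\Gamma\sum\delta^2\ell\le1+\sum\nu^1\delta,\tag{11}$$
where the sums range over the deletions in which the row took part.

From the first such deletion on, the row has $Kwp\le1$, by Steps 1 and 4 and Lemma 4.3(i). Consider
$$Z=w(\Gamma-\gamma)-Kw^2\ell.$$
Just before that first deletion $w=1$, so $Z\le\Gamma$. Step 5 changes $Z$ by $\Gamma\nu^1\delta-K\delta^2\ell$, and leaves $Z\ge w(1-Kw\ell)\ge0$. Advancing time changes $Z$ by $(\ell-\ell')\,w\,(Kw-1/p)\le0$. Summing the changes up to the latest Step 5 gives (11).

*Proof of (10) and of the error bound.* Let $P$ be the orthogonal projection on $S$. Put
$$Q=\mathrm{tr}(B(I-P))+k\lambda,\qquad Y=G^{1/2}(I-P)-\lambda G^{-1/2}.$$
Expanding the square, and using $\lambda\,\mathrm{tr}\,G^{-1}=d-\mu$, gives $\|Y\|_F^2=Q-\lambda\mu$. In particular, $\lambda\mu\le Q$. By (8),
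$$\begin{aligned}|\mathrm{tr}(E^j(I-P))|&=\big|2\lambda\,\mathrm{tr}(G^{-1}F^j)+2\langle G^{-1/2}F^j,Y\rangle\big|\\&\le2\eta\lambda\mu+2\eta\sqrt{2\lambda\mu Q}\le5\eta\sqrt{\lambda\mu Q}.\end{aligned}\tag{12}$$
Combining (9) with (12) for $j=1$ gives $Q\le2\,\mathrm{cost}(A,S)+k\lambda+5\eta Q$. Hence
$$\lambda\mu\le Q\le4\,\mathrm{cost}(A,S)+2k\lambda.\tag{13}$$
For an optimal $S$ this gives $\mu\le6k$. Next, by (8) and (9),
$$\sum_iw_i\ell_i=\mathrm{tr}(G^{-1}M)+2\,\mathrm{tr}(G^{-1}F^0)\le(1+2\eta)\mu\le8k.$$
This completes the induction. The error bound follows from (12) with $j=0$, from (13), and from $\mu\le6k$. □

### 4.3 Unbounded streams

THEOREM 4.5. *Let $k\ge1$ and $0<\varepsilon\le1$. There is a deterministic one-pass algorithm such that, for every stream in $\mathbb R^d$ and after every arrival, the following hold:*

*(i) It retains $m=O(k^2\log(2k)/\varepsilon^2)$ rows.*

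*(ii) With their weights, these rows form a $(k,2,\varepsilon)$-coreset of the rows seen so far.*

*(iii) Its working memory consists of $O(d^2+md)$ real numbers.*

**Proof.** While the rank is at most $k$, we use Lemma 2.1. Afterwards we work in *phases*. Phase $j$ runs the algorithm of Section 4.2 from scratch, with $\eta=\varepsilon/500$ and $k\lambda=\tau_j$. Its input $A_j$ consists of the scaled rows of the previous coreset $C_{j-1}$, followed by new rows.

The first phase starts at the first row $a$ that raises the rank above $k$, with $\tau_1=\mathrm{opt}(C_0\cup\{a\})$. Phase $j$ ends just before a row $a$ with $\mathrm{opt}(A_j\cup\{a\})>\tau_j$. We then set
$$\tau_{j+1}=\max\{4\tau_j,\ \mathrm{opt}(C_j\cup\{a\})\}.$$
Lemma 4.4 thus applies in every phase. This gives (i). Claim (iii) holds because we store three matrices, $O(r^2)$ basis vectors for the epochs, and the retained rows with $O(1)$ numbers each.

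For (ii), fix $S$ and a moment in phase $J$. Let $c=\mathrm{cost}(A,S)$ and
$$e=\sum_{j\le J}|\mathrm{cost}(C_j,S)-\mathrm{cost}(A_j,S)|.$$
The total error is at most $e$, and $\mathrm{cost}(A_j,S)\le c+e$ for every $j\le J$.

We also have $\tau_J\le4(c+e)$. Indeed, let $a$ be the row that started phase $J$. Then either $\tau_J=\mathrm{opt}(C_{J-1}\cup\{a\})$ or $\tau_J<4\,\mathrm{opt}(A_{J-1}\cup\{a\})$, and both optima are at most $c+e$.

Since $\sum_{j\le J}\sqrt{\tau_j}\le2\sqrt{\tau_J}$, Lemma 4.4 gives
$$e\le25\eta\cdot2\sqrt{\tau_J}\cdot\sqrt{5(c+e)}\le224\,\eta\,(c+e)\le\frac\varepsilon2(c+e).$$
Hence $e\le\varepsilon c$. □

## 5. CONCLUSION

A deterministic coreset of input rows for rank-$k$ approximation can have a size that is independent of both $n$ and $d$. That size is $k^2/\varepsilon^2$, up to a factor of $\log k$, which is about $k$ times the off-line size. For spectral approximation the size is $\Theta(d^2)$, whether one asks for exactness or for any constant distortion.

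Three questions remain. The first is to close the gap of $\log k$. The second is to reduce the working memory of our algorithm, which uses exact real arithmetic on $d\times d$ matrices, to the size of the coreset itself. The third is to find a matching construction for $z\ne2$, where we have proved only lower bounds.
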